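\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sample size needed to find the basic neighborhoods of a variable range Markov random field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense SNP maps can be modeled by Markov random fields in which every site has its own left and right ranges of dependence. Bianchi, Giolo, Soler and Leonardi proved that penalized likelihood estimates these ranges consistently, and asked how large the sample has to be. In this paper we find the minimax sample size. Consider $p$ sites, $q$ symbols, ranges at most $k$ and a positive distribution whose transition probabilities are at least $\alpha\in[0,1/q)$. For a fixed small lower bound on the strength of dependence, recovering all neighborhoods with probability $1-\delta$ takes, up to constant factors,
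\[
L+q^{\gamma k}L^{1-\gamma}
\]
observations, where $L=\log(p/\delta)$, $\gamma=(6-s)/(7-s)$ and $q^{-s}=(1-(q-1)\alpha)^4+(q-1)\alpha^4$. The exponent $\gamma$ decreases continuously from $6/7$ to $3/4$ as $\alpha$ grows. Without positivity, $q^k$ must be replaced by $q^{2k}$ and $\gamma=6/7$. Our estimators need no knowledge of $k$, $\alpha$ or the strength of dependence. The original criterion needs at least of order $q^{2k}$ observations, and no other penalty makes it optimal.
\end{abstract}

\section{Introduction}

In genome-wide association studies, dependent SNPs are often grouped into blocks before they are compared with a disease status. The extent of the dependence changes along a chromosome, and it has to be learned from far fewer individuals than there are markers. Bianchi, Giolo, Soler and Leonardi \cite{BGSL} proposed variable range Markov random fields for this purpose. Their main theorem says that, for one site and a known bound on its ranges, a penalized conditional likelihood estimator equals the basic neighborhood eventually almost surely. They left open the question of the sample size needed for a given precision.

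In this paper we replace that limit theorem by a finite sample bound, valid for all sites at once and with no prior bound on the ranges. We also prove that no estimator does better by more than a constant factor, for any fixed small strength of dependence and in two regimes where the strength tends to zero.

Two ideas give the upper bound. First, although a neighborhood may contain $2k$ sites, in a positive field its endpoints can be located from windows of only $k+1$ sites. Second, inside a window we sort the conditioning words by the length of their longest common prefix with a pilot sample. A lower bound on the transition probabilities limits the noise in each of the resulting classes, through a R\'enyi entropy of order four. For the lower bound we construct fields with hidden clusters of words, which show that this entropy determines the exponent exactly.

Neighborhood selection from one realization of a homogeneous field was studied in \cite{CT,LO}, and small penalties for Markov order estimation in \cite{vH}. The closest successor of \cite{BGSL} is \cite{LCF}, which treats general graphs with $o(\log n)$ observed sites. See also \cite{LS} for mixing samples, \cite{Castro} for independent blocks and \cite{YB} for ordered Gaussian variables. The criterion of \cite{LCF} has the same penalty as that of \cite{BGSL}, so it too needs at least of order $q^{2k}$ observations.

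On the technical side, the closest work is that of Canonne, Diakonikolas, Kane and Stewart \cite{CDKS}. They showed that testing conditional independence of two binary variables, given an arbitrary variable with $K$ values, takes of order $K^{6/7}$ observations at fixed separation and confidence. We borrow from them the use of unbiased statistics of degree four and, for the lower bound, the masking of light words by heavy ones and the two priors with three equal moments. Using a pilot sample to control heavy words is familiar from \cite{DK}. The random sign construction is due to \cite{Pan}, and Kullback--Leibler bounds for testing at high confidence appear in \cite{DGKPP}. To our knowledge, the exponents $\gamma$ and the minimax rates for neighborhood recovery obtained here are new.

Section~\ref{sec:model} presents the model, the estimators and the two theorems. Section~\ref{sec:snp} gives consequences for long maps and a comparison with penalized likelihood. Section~\ref{sec:proof} contains the proofs.

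\section{Variable range Markov random fields}\label{sec:model}

Let $A=\{0,\dots,q-1\}$ and $V=\{1,\dots,p\}$, with $q,p\ge2$. Let $(X_i)_{i\in V}$ have law $\P$ on $A^V$. We observe $n$ independent copies of this vector. Intervals of sites are sets of integers, and logarithms are natural unless a base is shown.

For $l,r\ge0$ put $\Delta^i_{l,r}=([i-l,i+r]\cap V)\setminus\{i\}$. The pair $(l,r)$ is \emph{sufficient} for $i$ if $X_i$ is conditionally independent of all the other variables given $X_{\Delta^i_{l,r}}$. Increasing $l$ or $r$ preserves sufficiency. If there is a coordinatewise least sufficient pair $(l_i,r_i)$, then $\Delta^i_{l_i,r_i}$ is the \emph{basic neighborhood} of $i$. We call $\P$ a \emph{variable range Markov random field} if every site has a basic neighborhood.

\begin{remark}\label{rem:graph}
The existence of a least pair, implicit in \cite{BGSL}, is an assumption. It fails at site 2 if $X_1=X_2=X_3$ is not constant (see \cite{LCF}). It holds when $\P$ is \emph{positive}, that is, when every configuration has positive probability. Indeed, join two sites by an edge if they are dependent given all the others. For positive $\P$, two sets of sites separated in this graph by a third set are conditionally independent given the third \cite[Theorem~3.7]{Lau}. Hence $i-l_i$ and $i+r_i$ are the extreme points of the set formed by $i$ and its neighbors in the graph.
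\end{remark}

We measure conditional dependence by
\[
\tau(X;Y|Z)=\sum_{x,y,z}\P(z)\,\bigl|\P(x,y|z)-\P(x|z)\P(y|z)\bigr|.
\]
A \emph{triple} $(j,i,t)$ consists of sites with $j<i\le t$ or $t\le i<j$. Its \emph{context} $Z$ lists, from left to right, the variables in the closed interval with endpoints $j$ and $t$, other than $X_i$ and $X_j$. We write $\tau(j,i,t)=\tau(X_j;X_i|Z)$. The \emph{strengths} of site $i$ are
\[
\theta_i^-=\tau(i-l_i,i,p),\qquad \theta_i^+=\tau(i+r_i,i,1),
\]
with the value $1$ when the corresponding range is zero. They measure what is lost by shortening the neighborhood at one end, and they are always positive (Lemma~\ref{lem:basic}). For $0<\eps\le1$, a site is \emph{$(k,\eps)$-regular} if it has a basic neighborhood with $l_i,r_i\le k$ and $\theta_i^-,\theta_i^+\ge\eps$.

For a nonnegative function $\mu$ on $A^m$, let $\mu[w]$ be the total mass of the words that begin with $w$. We call $\mu$ \emph{$\alpha$-non-null} if $\mu[wa]\ge\alpha\mu[w]$ for all $a\in A$ and all words $w$ of length less than $m$. For $\P$ this is the usual condition on transition probabilities,
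\[
\P(X_i=a\mid X_1,\dots,X_{i-1})\ge\alpha .
\]
Let $\M(p,k,\eps)$ be the class of fields whose sites are all $(k,\eps)$-regular. For $0\le\alpha<1/q$, let $\M_\alpha(p,k,\eps)$ consist of its positive, $\alpha$-non-null members. Define
\begin{equation}\label{eq:s}
s=-\log_q\bigl\{(1-(q-1)\alpha)^4+(q-1)\alpha^4\bigr\}\in[0,3),
\qquad \gamma=\frac{6-s}{7-s},
\end{equation}
and
\[
\Psi_\gamma(K,\eps,L)=\frac{L+\sqrt{KL}}{\eps^2}
+\min\Bigl\{K^{7/8}\Bigl(\frac L{\eps^8}\Bigr)^{1/8},\;K^{\gamma}\Bigl(\frac L{\eps^8}\Bigr)^{1-\gamma}\Bigr\}.
\]

The estimators are built from the following test, which applies to $n$ independent copies of a vector $(X,Y,Z)\in A\times A\times A^d$, $d\ge0$.

\begin{definition}\label{def:test}
Given $\Lambda\ge1$, the \emph{prefix test} has four steps.
\begin{enumerate}
\item Draw independent Poisson variables $n_0,n_1$ with mean $n/8$. If $n_0+n_1>n$, accept. Otherwise the first $n_0$ observations form the \emph{pilot sample} and the next $n_1$ form the \emph{main sample}.
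\item Let $H_0=A^d$. For $1\le j\le d$, let $H_j$ be the set of $z\in A^d$ whose prefix of length $d-j+1$ is not a prefix of any value of $Z$ in the pilot sample.
\item Let $N_z$ be the number of main observations with $Z=z$, and put $m_z=\lfloor N_z/4\rfloor$. Arrange the first $4m_z$ of them in $2m_z$ consecutive pairs. Given $x,y\in A$, a pair $(X,Y),(X',Y')$ has the score
\[
\bigl(\one\{X=x\}-\one\{X'=x\}\bigr)\bigl(\one\{Y=y\}-\one\{Y'=y\}\bigr).
\]
Let $S_z$ and $S'_z$ be the sums of the first and of the last $m_z$ scores.
\item Put $M_j=\#\{z\in H_j:m_z\ge1\}$. Reject if, for some $x,y$ and $j$,
\[
T_j:=\sum_{z\in H_j:\,m_z\ge1}\frac{S_zS'_z}{m_z}\;>\;\Theta_j:=2\sqrt{M_j\Lambda}+2\Lambda .
\]
\end{enumerate}
\end{definition}

\begin{definition}\label{def:est}
Given $\delta\in(0,1)$, apply the prefix test with $\Lambda=\log(q^2p^4/\delta)$ to $X_j$, $X_i$ and the context of every triple $(j,i,t)$. The \emph{short window estimator} is
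\begin{align*}
\hat b_j&=\max\bigl(\{j\}\cup\{t>j:(u,t,t)\text{ is rejected for some }u\le j\}\bigr),\\
\hat l_i&=\max\bigl(\{0\}\cup\{i-j:\ j<i\le\hat b_j,\ (j,i,\hat b_j)\text{ is rejected}\}\bigr).
\end{align*}
For the \emph{long window estimator}, let $\tilde k_i$ be the largest $m\ge1$ such that $(i-m,i,(i+m)\wedge p)$ or $(i+m,i,(i-m)\vee1)$ is a rejected triple, with $\tilde k_i=0$ if there is none. Then put
\[
\tilde l_i=\max\bigl(\{0\}\cup\{1\le l\le\tilde k_i:\ (i-l,i,(i+\tilde k_i)\wedge p)\text{ is a rejected triple}\}\bigr).
\]
The estimates $\hat r_i$ and $\tilde r_i$ are given by the mirror images of these rules.
\end{definition}

Both estimators take time polynomial in $n$ and $p$, and $\delta$ is their only tuning parameter. Their guarantee at a site depends only on the ranges and strengths near that site. To state it, put
\[
a_i=\min_{u\ge i}(u-l_u),\qquad b_i=\max_{u\le i}(u+r_u),\qquad L=\log(p/\delta).
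\]

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $q$, for which the following hold.
\begin{enumerate}
\item[(i)] Let $\P$ be positive and $\alpha$-non-null. With probability at least $1-\delta$, we have $(\hat l_i,\hat r_i)=(l_i,r_i)$ simultaneously for all $i,k,\eps$ such that every site of $[a_i,b_i]$ is $(k,\eps)$-regular and $n\ge C\,\Psi_\gamma(q^k,\eps,L)$.
\item[(ii)] Let $\P$ be arbitrary. With probability at least $1-\delta$, we have $(\tilde l_i,\tilde r_i)=(l_i,r_i)$ simultaneously for all $i,k,\eps$ such that $i$ is $(k,\eps)$-regular and $n\ge C\,\Psi_{6/7}(q^{2k},\eps,L)$.
\end{enumerate}
\end{theorem}

For a class of fields, let $n^*$ be the least $n$ for which some estimator returns all the pairs $(l_i,r_i)$ with probability at least $1-\delta$ under every field of the class. The estimator may be randomized and may depend on the class. Our main result is the following.

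\begin{theorem}\label{thm:main}
Consider either the class $\M_\alpha(p,k,\eps)$ with $K=q^k$ and $\gamma$ as in \eqref{eq:s}, or the class $\M(p,k,\eps)$ with $K=q^{2k}$, $\alpha=0$ and $\gamma=6/7$. There are positive constants $c,C,\eps_0,\omega$, depending only on $q$ and $\alpha$, such that for $k\ge4$, $p\ge9k^2$, $\delta\le1/10$ and $\eps\le\eps_0$:
\begin{enumerate}
\item[(i)] $c\,(L+\sqrt{KL})/\eps^2\le n^*\le C\,\Psi_\gamma(K,\eps,L)$;
\item[(ii)] $n^*\ge c\,\Psi_\gamma(K,\eps,L)$ if $\eps\ge(L/K)^\omega$ or $\eps\le(L/K)^{3/8}$.
\end{enumerate}
Moreover, for each fixed $\eps\le\eps_0$,
\begin{equation}\label{eq:rate}
n^*\asymp L+K^\gamma L^{1-\gamma},
\end{equation}
with constants that do not depend on $k$, $p$ or $\delta$.
\end{theorem}

\section{Sample sizes for SNP maps and comparison with penalized likelihood}\label{sec:snp}

We first return to the setting of \cite{BGSL}. There the observed interval is fixed. Here it may also grow at any subexponential rate.

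\begin{corollary}\label{cor}
Let $\P$ be a law on $A^{\mathbb Z}$ for which site $0$ has a least sufficient pair $(l_0,r_0)$. Suppose that $n$ independent copies are observed on an interval $V_n$, where $V_n\supset[-l_0,r_0]$ for large $n$ and $\log|V_n|=o(n)$. Then the long window estimator with $\delta=n^{-2}$ equals $(l_0,r_0)$ at site $0$ eventually almost surely.
\end{corollary}

The influence windows used in \cite{BGSL} for association tests are functions of the ranges, so they are recovered whenever all the ranges are. For genotypes we have $q=3$, and $\gamma$ is about $0.857$, $0.838$ and $0.782$ for $\alpha=0$, $0.1$ and $0.25$. When $q^k\ge L$, the length of the map enters \eqref{eq:rate} only through $L^{1-\gamma}$, and $1-\gamma<1/4$.

Now let the ranges grow. Fix $\eps\le\eps_0$ and take $k=\lfloor\varrho\log_qn\rfloor$, with $p\ge9k^2$ and $\log p=n^{o(1)}$. If $\varrho<1/\gamma$, the short window estimator with $\delta=n^{-2}$ recovers the whole map over $\M_\alpha$ with probability at least $1-n^{-2}$ for large $n$. If $\varrho>1/\gamma$, every estimator has worst-case error probability above $1/10$ for large $n$. The threshold $1/\gamma$ lies in $[7/6,4/3)$.

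The estimator of \cite{BGSL} maximizes over $(l,r)$ the maximal conditional log-likelihood of $X_i$ given $X_{\Delta^i_{l,r}}$, minus $c\,q^{l+r}\log_qn$. In base $q$ this log-likelihood lies in $[-n,0]$. The pair $(k,k)$ therefore cannot be selected unless $n\ge c\,(q^{2k}-1)\log_qn$, and the criterion fails for $\varrho>1/2$. Changing the penalty cannot close the gap. (See \cite{KNBW} for related limitations of the $\chi^2$ and $G$ tests.)

\begin{proposition}\label{prop:pml}
Let $k\ge2$, $p\ge2k+1$ and $\eps\le\eps_0$. Replace the penalty by any nonrandom one, which may depend on all the parameters, and break ties by a fixed ordering of the pairs. Then for some field in $\M_\alpha(p,k,\eps)$ the estimate at site $k+1$ is wrong with probability at least $1-n^2q^{1-2k}$.
\end{proposition}

\section{Proofs}\label{sec:proof}

We start with some properties of $\tau$. We then analyze the prefix test and prove the upper bounds. The lower bounds come last.

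\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $X$ and $U$ are independent given $(Y,Z)$, then $\tau(X;Y|Z,U)\le2\tau(X;Y|Z)$.
\item[(ii)] Writing $\P_{y,z}$ for the law of $X$ given $Y=y$ and $Z=z$,
\[
\tau(X;Y|Z)\ge\sum_z\min_{y\in\{0,1\}}\P(Y=y,Z=z)\,\|\P_{0,z}-\P_{1,z}\|_1 .
\]
\item[(iii)] A sufficient pair $(l,r)$ for $i$, with $l<i$ and $r\le p-i$, is the least one if and only if $\tau(i-l,i,p)>0$ when $l\ge1$, and $\tau(i+r,i,1)>0$ when $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_x=\P(X=x|Y,Z)-\P(X=x|Z)$, so that $\tau(X;Y|Z)=\sum_x\E|F_x|$. Under the hypothesis of (i), $\tau(X;Y|Z,U)=\sum_x\E|F_x-\E(F_x|Z,U)|$, which gives (i). For (ii), keep the terms with $Y\in\{0,1\}$ and use the triangle inequality. For (iii), note that $(l,p)$ is sufficient. Hence $\tau(i-l,i,p)=0$ if and only if $(l-1,p)$ is sufficient, that is, if and only if some sufficient pair has first coordinate less than $l$. The same holds on the right.
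\end{proof}

\begin{lemma}\label{lem:window}
Let $j<i\le t$, where $i$ has a basic neighborhood. Suppose either that $t\ge i+r_i$, or that $\P$ is positive and $t\ge b_j$. Then $\tau(j,i,t)=0$ if $j<i-l_i$, and $\tau(j,i,t)\ge\theta_i^-/2$ if $j=i-l_i$.
\end{lemma}

\begin{proof}
Let $Z$ be the context of $(j,i,t)$ and let $U=X_{(t,p]}$. Suppose first that $t\ge i+r_i$. If $j<i-l_i$, then $Z$ covers the basic neighborhood of $i$, so $\tau(j,i,t)=0$. If $j=i-l_i$, then $X_i$ and $U$ are independent given $(X_j,Z)$, and Lemma~\ref{lem:basic}(i) applies.

In the second case, the graph of Remark~\ref{rem:graph} has no edge between $[1,j]$ and $(t,p]$. If $j<i-l_i$, it has no edge between $[1,j]$ and $i$ either. Then $(j,t]\setminus\{i\}$ separates $j$ from $i$, and $\tau(j,i,t)=0$. If $j=i-l_i$, we use that $(j,t]$ separates $j$ from $(t,p]$. Thus $X_j$ and $U$ are independent given $(X_i,Z)$, and Lemma~\ref{lem:basic}(i) applies with $X=X_j$.
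\end{proof}

In the next three lemmas we extend the sample to an infinite sequence and run the prefix test even when $n_0+n_1>n$. Let $\pi$ be the law of $Z$. The counts $N_z$ are then independent Poisson variables with means $\lambda_z=n\pi(z)/8$, and they are independent of the pilot sample. For fixed $x,y$, a score in context $z$ lies in $[-1,1]$ and has mean
\[
\mu_z=2\bigl\{\P(x,y|z)-\P(x|z)\P(y|z)\bigr\},
\]
which we take to be $0$ if $\pi(z)=0$. For $G\subset A^d$ put $W(G)=\sum_{z\in G}m_z\mu_z^2$.

\begin{lemma}\label{lem:threshold}
Condition on the pilot sample and on the values of $Z$ in the main sample. If $W(H_j)=0$, then $T_j>\Theta_j$ has probability at most $e^{-\Lambda}$. If $W(H_j)\ge8\Theta_j$, then $T_j\le\Theta_j$ has probability at most $2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
We may assume $M_j\ge1$. Put $W=W(H_j)$ and $U_z=(S_z-m_z\mu_z)/\sqrt{m_z}$, and define $U'_z$ likewise. These variables are independent, and Hoeffding's lemma gives $\E e^{tU_z}\le e^{t^2/2}$ for all real $t$. We have
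\[
T_j=W+\sum_z\sqrt{m_z}\,\mu_z(U_z+U'_z)+\sum_zU_zU'_z .
\]
If $\xi$ is an independent standard Gaussian variable and $|t|\le1/2$, then
\[
\E e^{tU_zU'_z}\le\E e^{t^2U_z^2/2}=\E e^{t\xi U_z}\le\E e^{t^2\xi^2/2}=(1-t^2)^{-1/2}\le e^{t^2}.
\]
Chernoff's bound with $t=\min\{1/2,\sqrt{\Lambda/M_j}\}$ shows that each of the events $\pm\sum_zU_zU'_z>\Theta_j$ has probability at most $e^{-\Lambda}$. This proves the first claim.

The linear term has moment generating function at most $e^{t^2W}$. If $W\ge8\Theta_j$, it is therefore below $-W/2$ with probability at most $e^{-W/16}\le e^{-\Lambda}$. Outside two exceptional events we get $T_j\ge W/2-\Theta_j>\Theta_j$.
\end{proof}

\begin{lemma}\label{lem:signal}
There is an absolute constant $c_1>0$ with the following property. Let $G$ be a fixed set with $|G|\le K'$ and $\sum_{z\in G}\pi(z)|\mu_z|\ge\eps'$. Put $\phi=\min\{n\eps'^2,(n\eps')^4/K'^3\}$. Then $\P(W(G)<c_1\phi)\le e^{-c_1\phi}$.
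\end{lemma}

\begin{proof}
Let $N$ be Poisson with mean $\lambda$, and let $0\le t\le1$. If $\lambda\le1$, then
\[
\E e^{-t\lfloor N/4\rfloor}\le1-(1-e^{-t})\P(N=4)\le\exp\{-t\lambda^4/(48e)\}.
\]
If $\lambda>1$, then $N$ dominates a sum of $\lfloor\lambda\rfloor\ge\lambda/2$ independent Poisson variables with mean one. Since $\lfloor\cdot/4\rfloor$ is superadditive, the expectation is then at most $\exp\{-t\lambda/(96e)\}$. Hence
\[
\E e^{-W(G)}\le e^{-F/(96e)},\qquad F=\sum_{z\in G}\mu_z^2\min\{\lambda_z,\lambda_z^4\}.
\]
The sum of $\lambda_z|\mu_z|$ is at least $n\eps'/16$, either over the words of $G$ with $\lambda_z>1$ or over those with $\lambda_z\le1$. In the first case, the Cauchy--Schwarz inequality gives $F\ge(n\eps'/16)^2/n$. In the second, $\mu_z^2\ge\mu_z^4$ and H\"older's inequality give $F\ge(n\eps'/16)^4/K'^3$. So $\E e^{-W(G)}\le e^{-2c_1\phi}$ for an absolute $c_1>0$, and Markov's inequality finishes the proof.
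\end{proof}

The following lemma is where non-nullness enters.

\begin{lemma}\label{lem:noise}
If $\pi$ is $\alpha$-non-null and $1\le j\le d$, then $\P(M_j>nq^{-s(j-1)}+\Lambda)\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
On the simplex of laws on $A$ with all masses at least $\alpha$, the convex function $\nu\mapsto\sum_a\nu(a)^4$ is largest at a vertex, where it equals $q^{-s}$. By induction, every word $w$ of length $d-j+1$ satisfies
\[
\sum_{v\in A^{j-1}}\pi(wv)^4\le q^{-s(j-1)}\pi[w]^4 .
\]
Put $\lambda=n\pi[w]/8$ and $E_w=\sum_v\P(N_{wv}\ge4)$. Then $E_w\le\lambda/4$ and $E_w\le\lambda^4q^{-s(j-1)}/24$.

Let $M(w)$ be the contribution to $M_j$ of the words with prefix $w$. It vanishes unless $w$ is absent from the pilot sample, which has probability $e^{-\lambda}$. Therefore
\[
\E e^{M(w)}\le1+e^{-\lambda}(e^{2E_w}-1)\le1+2E_we^{-\lambda/2}\le1+\lambda q^{-s(j-1)},
\]
because $\lambda^3e^{-\lambda/2}\le216e^{-3}<12$. The variables $M(w)$ are independent, so $\E e^{M_j}\le\exp\{nq^{-s(j-1)}\}$. Markov's inequality gives the claim.
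\end{proof}

\begin{proposition}\label{prop:test}
There is a constant $C_0$, depending only on $q$, with the following property. If $\tau(X;Y|Z)=0$, the prefix test rejects with probability at most $q^2(d+1)e^{-\Lambda}$. If $\pi$ is $\alpha$-non-null, $\tau(X;Y|Z)\ge\eps$ and $n\ge C_0\Psi_\gamma(q^d,\eps,\Lambda)$, it accepts with probability at most $q^2(d+1)e^{-\Lambda}$.
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:threshold} and a union bound over $x,y,j$.

For the second, put $K=q^d$ and take $C_0\ge2$. Constants $c>0$ in this proof depend only on $q$. Chernoff's bound gives $\P(n_0+n_1>n)\le e^{-n/2}\le e^{-\Lambda}$. Fix $x,y$ with $\sum_z\pi(z)|\mu_z|\ge\eps/q^2$. Since $1-\gamma=1/(7-s)$, the hypothesis on $n$ implies
\begin{equation}\label{eq:hyp}
n\eps^2\ge C_0(\Lambda+\sqrt{K\Lambda}),\qquad
\max\{(n/K)^8,(n/K)^{7-s}\}\ge\frac{C_0\Lambda}{K\eps^8}.
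\end{equation}
Given a pilot sample with $n_0\le n$, we will choose an index $j$, a set $G\subset H_j$ and a number $\bar M$ such that Lemma~\ref{lem:signal} applies to $G$ with
\begin{equation}\label{eq:goal}
\phi\ge c\sqrt{C_0}\,\bigl(\Lambda+\sqrt{\bar M\Lambda}\bigr).
\end{equation}

\smallskip\noindent\emph{Case $n\ge K$.} Take $j=0$, $G=A^d$, $K'=\bar M=K$ and $\eps'=\eps/q^2$. The second inequality of \eqref{eq:hyp} gives $(n\eps)^4/K^3\ge\sqrt{C_0K\Lambda}$. If $K\ge\Lambda$, this is at least $\sqrt{C_0}\Lambda$. If $K<\Lambda$, then $n\eps\ge C_0\Lambda$ gives $(n\eps)^4/K^3\ge C_0\Lambda$. Together with the first inequality of \eqref{eq:hyp}, this proves \eqref{eq:goal}.

\smallskip\noindent\emph{Case $n<K$.} Let $J\le d$ be the least integer with $nq^J\ge K$, so that $q^J<qK/n$. The sets $H_j$ decrease with $j$. Put $G_j=H_j\setminus H_{j+1}$ for $j<J$, and $G_J=H_J$. These sets partition $A^d$. For $j<J$, a word in $G_j$ shares its first $d-j$ letters with a pilot word. Hence $|G_j|\le nq^j$, and this also holds for $j=J$. As $\sum_{i\ge0}q^{-i/4}<7$, there is $j\le J$ with
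\[
\sum_{z\in G_j}\pi(z)|\mu_z|\ge\eps':=\frac{\eps}{7q^2}\,q^{-(J-j)/4}.
\]
Take $G=G_j$, $K'=nq^j$ and $\bar M=nq^{-sj}$. Then $\phi=n\eps'^4q^{-3j}\le\bar M$. Using $6-s\ge2$ and \eqref{eq:hyp}, we get
\[
\phi\ge\frac{\phi^2}{\bar M}=n\eps'^8q^{-(6-s)j}\ge c\,n\eps^8q^{-(6-s)J}
\ge cq^{-6}\,n\eps^8(n/K)^{6-s}\ge cq^{-6}C_0\Lambda .
\]
This bounds both $\phi$ and $\phi^2/\bar M$ from below, and \eqref{eq:goal} follows.

\smallskip
On the event $n_0+n_1\le n$ we have $M_0\le\min\{n,K\}$. By Lemma~\ref{lem:noise}, applied to all $d$ positive indices, the chosen index satisfies $M_j\le q^3\bar M+\Lambda$ outside a further event of probability $de^{-\Lambda}$. For $C_0$ large, \eqref{eq:goal} then gives $c_1\phi\ge8\Theta_j$, and it always gives $c_1\phi\ge\Lambda$. By Lemma~\ref{lem:signal}, applied given the pilot sample, $W(H_j)\ge W(G)\ge c_1\phi$ except with probability $e^{-\Lambda}$. Lemma~\ref{lem:threshold} now bounds the total probability of acceptance by $(d+4)e^{-\Lambda}\le q^2(d+1)e^{-\Lambda}$.
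\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In (ii) take $\alpha=0$, which imposes no condition on $\P$. Every context has an $\alpha$-non-null law, because its transition probabilities are averages of those of $\P$. There are at most $p^3$ triples, and each context has length $d=|t-j|-1<p$. The function $\Psi_\gamma$ increases with its first argument. It changes by at most a factor depending on $q$ when $(\eps,L)$ is replaced by $(\eps/2,\Lambda)$. So, for $C$ large, Proposition~\ref{prop:test} gives an event of probability at least $1-\delta$ on which:
\begin{itemize}
\item every triple with $\tau=0$ is accepted;
\item whenever $n\ge C\Psi_\gamma(q^m,\eps,L)$, every triple with $|t-j|\le m$ and $\tau\ge\eps/2$ is rejected.
\end{itemize}
We work on this event. The rest of the argument is symmetric under reflection, so we only treat the left ranges.

\smallskip\noindent\emph{(a) Overestimation in (i).} Let $u\le j$ and $t>b_j$. Then $t\ge b_u$, and $t$ has no neighbor in $[1,u]$, so $u<t-l_t$. Lemma~\ref{lem:window} gives $\tau(u,t,t)=0$. Thus $\hat b_j\le b_j$ for all $j$.

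Now let $j<i\le b_j$, and put $t=b_j\in[i,b_i]$. By the definition of $b_j$, the site $t$ has a neighbor in $[1,j]$. So $u=t-l_t$ satisfies $u\le j$ and $b_u\le t$. Lemma~\ref{lem:window} gives $\tau(u,t,t)\ge\eps/2$. Since $t-u\le k$, this triple is rejected. Hence $\hat b_j=b_j$, and also $b_j-j\le k$.

The triples in the definition of $\hat l_i$ are therefore exactly the $(j,i,b_j)$ with $j<i\le b_j$. By Lemma~\ref{lem:window}, those with $j<i-l_i$ are accepted. So $\hat l_i\le l_i$.

\smallskip\noindent\emph{(b) Underestimation in (i).} If $l_i\ge1$, then $j=i-l_i$ is a neighbor of $i$, so $i\le b_j$. We have $b_j-j\le k$ by (a), and $\tau(j,i,b_j)\ge\eps/2$ by Lemma~\ref{lem:window}. This triple is rejected, and so $\hat l_i\ge l_i$.

\smallskip\noindent\emph{(c) Proof of (ii).} Put $k_i=\max\{l_i,r_i\}$. By the first case of Lemma~\ref{lem:window} and its mirror image, the triples in the definition of $\tilde k_i$ have $\tau=0$ for $m>k_i$. So do the triples $(i-l,i,(i+k_i)\wedge p)$ with $l>l_i$, and their mirror images. On the other hand, the triples
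\begin{equation}\label{eq:witness}
(i-l_i,i,(i+k_i)\wedge p)\ \text{ if }l_i\ge1,\qquad(i+r_i,i,(i-k_i)\vee1)\ \text{ if }r_i\ge1
\end{equation}
have $\tau\ge\eps/2$ and $|t-j|\le2k$, so they are rejected. Thus $\tilde k_i=k_i$ and $(\tilde l_i,\tilde r_i)=(l_i,r_i)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We repeat step (c) on $V_n$. The triples that must be accepted have $\tau=0$, because $(l_0,r_0)$ is sufficient. The first triple in \eqref{eq:witness} has the form $(-l_0,0,t)$ with $r_0\le t\le\max\{l_0,r_0\}$. It has $\tau>0$, since otherwise $(l_0-1,t)$ would be sufficient. The same holds for the second. Only finitely many such triples occur as $n$ varies, and $\Lambda=o(n)$. So Proposition~\ref{prop:test} applies to them for large $n$, and the error probability is at most $n^{-2}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

We turn to the lower bounds. From now on $c$ and $C$ depend only on $q$ and $\alpha$, and may change from line to line. Identify $A$ with the integers modulo $q$, and let $\sigma(z)$ be the sum of the letters of a word $z$. Let $g(0)=1$, $g(1)=-1$ and $g=0$ elsewhere. Fix $\eta\in(0,1/20]$ such that
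\begin{equation}\label{eq:eta}
\frac{1-10\eta}{q(1+10\eta)}\ge\alpha,\qquad\text{and put}\qquad\eps_0=\frac{\eta^2}{8q^3}.
\end{equation}
By \eqref{eq:eta}, any function on words with values in $[1-10\eta,1+10\eta]$ is $\alpha$-non-null. Sums and positive multiples of $\alpha$-non-null functions are also $\alpha$-non-null.

Let $d=k-1$ for the class $\M_\alpha$ and $d=2k-2$ for the class $\M$. In both cases $d\ge3$ and $K/q^2\le q^d\le K$. Let $R$ be the set of $z\in A^d$ with a zero among the first three letters. Its complement has at least $q^d/8$ elements. A \emph{table} is a positive law of a vector $(X,Z_1,\dots,Z_d,Y)$, $\alpha$-non-null in this order, of the form
\[
\P(x,z,y)=q^{-d-2}h(z)f_z(x,y),\qquad\sum_{x,y}f_z(x,y)=q^2,
\]
such that, for $z\in R$,
\begin{equation}\label{eq:anchor}
h(z)=1,\qquad f_z(x,y)=\bigl(1+\eta g(x-\sigma(z))\bigr)\bigl(1+\eta g(y-\sigma(z))\bigr).
\end{equation}
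It has \emph{type 0} if $\tau(X;Y|Z)=0$, and \emph{type 1} if $\tau(X;Y|Z)\ge\eps$.

A table defines a block of consecutive sites. For $\M_\alpha$ the block is $(X,Z,Y)$. For $\M$ it is
\[
\bigl(X,\,X,\,\sigma(Z^-),\,Z^-,\,Y,\,Z^+,\,\sigma(Z^+)\bigr),
\]
where $Z^-=(Z_1,\dots,Z_{k-2})$ and $Z^+=(Z_{k-1},\dots,Z_d)$. A block has at most $2k+3$ sites. We form a field from $B=\lfloor p/(2k+3)\rfloor$ independent consecutive blocks, and fill the remaining sites with independent uniform symbols.

\begin{lemma}\label{lem:embed}
If each of the $B$ tables has type 0 or 1, the field belongs to the class under consideration. Its ranges depend only on the list of types, and they determine that list.
\end{lemma}

\begin{proof}
By independence we may look at one block. By Lemma~\ref{lem:basic}(iii), it is enough to exhibit sufficient pairs whose strengths are at least $\eps$.

Write $Z_{-t}$ for $Z$ without its $t$-th letter. Choose $t'\in\{1,2,3\}\setminus\{t\}$. Apply Lemma~\ref{lem:basic}(ii) with $Z_t\in\{0,1\}$, keeping only the $q^{d-1}$ values of $(Y,Z_{-t})$ with $Z_{t'}=0$. By \eqref{eq:anchor}, each minimum is at least $q^{-d-1}/2$, and the two conditional laws of $X$ are at distance at least $2\eta/q$. The same argument works without $Y$, with $q^{d-2}$ terms whose minima equal $q^{-d}$. Hence
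\begin{equation}\label{eq:strength}
\tau(X;Z_t|Y,Z_{-t})\ge\eta q^{-3}\ge\eps,\qquad\tau(X;Z_t|Z_{-t})\ge\eta q^{-3}\ge\eps,
\end{equation}
and likewise with $X$ and $Y$ exchanged.

Consider the block $(X,Z,Y)$. For $Z_t$ take the pair that reaches both ends of the block. For $X$ take the pair that reaches $Z_d$ in type 0 and $Y$ in type 1. For $Y$ take the pair that reaches $Z_1$ in type 0 and $X$ in type 1. These pairs are sufficient and their entries are at most $k$. Their strengths are at least $\eps$, by \eqref{eq:strength} and the definition of type 1. The field is positive and $\alpha$-non-null.

Consider the longer block. For $Y$, the pair $(k-2,k)$ is sufficient in type 0 and $(k,k)$ is sufficient in type 1. The right strength is $\tau(Y;Z_d|X,Z_{-d})$. The left strength is $\tau(Y;Z_1|Z_{-1})$ in type 0 and $\tau(X;Y|Z)$ in type 1. All of these are at least $\eps$.

Every other site $i$ lies in one of the groups $(X,X)$, $(\sigma(Z^-),Z^-)$ and $(Z^+,\sigma(Z^+))$, and its variable is a function of the rest of its group. So the pair that reaches the ends of the group is sufficient, and its entries are at most $k$. Let $j\ne i$ be an end of the group, and let $U$ list the variables of the block outside $\{i,j\}$. Given $U$ there are exactly $q$ possible configurations, on which each of $X_i$ and $X_j$ takes every value once. One of $Z_1,Z_2,Z_3$ is a coordinate of $U$, and this coordinate is zero for $q^d$ possible values of $U$. Each corresponding configuration has probability at least $q^{-d-2}/2$. Lemma~\ref{lem:basic}(ii) gives $\tau(X_i;X_j|U)\ge q^{-2}$. By Lemma~\ref{lem:basic}(i), the strength is at least $q^{-2}/2\ge\eps$.

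In both constructions, the left range of $Y$ reveals the type.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\Pi_0$ and $\Pi_1$ be distributions on tables. Suppose that type 0 has probability one under $\Pi_0$ and that type 1 has probability at least $9/10$ under $\Pi_1$. Let $\Q_i$ be the law of a Poisson process whose intensity is $8n$ times a table drawn from $\Pi_i$. If $n\ge n^*$, then the Kullback--Leibler divergence satisfies $D(\Q_1;\Q_0)\ge L/9$.
\end{lemma}

\begin{proof}
Take an estimator with error probability at most $\delta$ on the class. Let $E_b$ be the event that it returns the ranges of a field in which only block $b$ has type 1. These events are disjoint. If all tables are drawn independently from $\Pi_0$, each $E_b$ is an error, so one of them has probability at most $\delta/B$. Fix this $b$.

We test $\Q_0$ against $\Q_1$ as follows. If the process has fewer than $n$ points, answer 0. By Chernoff's bound this has probability at most $e^{-4n}$. Otherwise order the points at random and use the first $n$ as the data for block $b$. Simulate the rest of the field with tables from $\Pi_0$, and answer 1 if $E_b$ occurs. The answer 1 has probability at most $\delta/B$ under $\Q_0$, and at least $1-\frac1{10}-\delta-e^{-4}\ge\frac34$ under $\Q_1$. The data processing inequality gives
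\[
D(\Q_1;\Q_0)\ge\tfrac34\log(B/\delta)-\log2\ge\tfrac13\log(B/\delta).
\]
Finally, $2k+3\le3k\le\sqrt p$, so $B\ge\lfloor\sqrt p\rfloor\ge p^{1/3}$ and $\log(B/\delta)\ge L/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) follows from Theorem~\ref{thm:upper}. Let $n=n^*$. We apply Lemma~\ref{lem:reduction} twice, specifying the tables outside $R$. We use the inequality $D\le\log(1+\chi^2)$, where $\chi^2$ is the chi-square divergence.

\smallskip\noindent\emph{(a) Random signs.} For $z\notin R$ let $h(z)=1$ and $f_z(x,y)=1+t_zg(x)g(y)$. Under $\Pi_0$ all $t_z$ vanish. Under $\Pi_1$ they are independent and uniform on $\{\pm2q^2\eps\}$. Since $2q^2\eps\le\eta$, all the values of $hf$ are within $3\eta$ of $1$, so these laws are tables. Under $\Pi_1$ we have $\tau(X;Y|Z)\ge\frac18\cdot4q^{-2}\cdot2q^2\eps=\eps$.

The data in different contexts are independent. In one context, the product of the Poisson likelihood ratios for two values $t,t'$ has expectation $\exp\{32nq^{-d-2}tt'\}$ under $\Q_0$. So in each context $1+\chi^2=\cosh\psi$, where $\psi=128q^2n\eps^2q^{-d}$. Therefore
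\[
L/9\le q^d\log\cosh\psi\le q^d\min\{\psi,\psi^2/2\}.
\]
This proves the lower bound in (i). It also proves (ii) when $\eps\le(L/K)^{3/8}$, since then $K^{7/8}L^{1/8}/\eps\le\sqrt{KL}/\eps^2$.

\smallskip\noindent\emph{(b) Hidden clusters: construction.} Let $\nu(0)=1-(q-1)\alpha$ and $\nu(a)=\alpha$ for $a\ne0$. As $\nu$ is not uniform, there is $\kappa>0$ with $q^{-1/2}\sum_a\sqrt{\nu(a)}=q^{-\kappa}$. Define $\omega$ by $1/\omega=8+7/(2\kappa)$, and assume $\eps\ge(L/K)^\omega$. We will show that
\begin{equation}\label{eq:lower}
n\ge cK^\gamma\Bigl(\frac L{\eps^8}\Bigr)^{1-\gamma}=cK\Bigl(\frac{L}{K\eps^8}\Bigr)^{1/(7-s)},
\end{equation}
which completes the proof of (ii).

Put $\beta=4q^2\eps/\eta^2\le1/2$. Let $m$ be the least integer $m\ge3$ with $q^m\ge2^{12}n$, so that $q^m\le Cn$. Put $J=d-m$. If $q^{\kappa J}<60\beta^{-1/2}$, then $n\ge cK\eps^{1/(2\kappa)}$. This already gives \eqref{eq:lower}, because $L/(K\eps^8)\le\eps^{7/(2\kappa)}$. So we may assume
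\begin{equation}\label{eq:J}
q^{\kappa J}\ge60\beta^{-1/2},
\end{equation}
and in particular $J\ge1$.

For $\zeta,v\in A^J$ let $\ell_\zeta(v)=\prod_{t=1}^Jq\,\nu(v_t-\zeta_t)$. As a function of $v$, it is $\alpha$-non-null and has average one. For fixed $v$ and uniform $\zeta$,
\begin{equation}\label{eq:moments}
\E\,\ell_\zeta(v)^4=q^{(3-s)J},\qquad\E\,\ell_\zeta(v)^{1/2}=q^{-\kappa J}.
\end{equation}
The complement of $R$ is a union of \emph{cells} $\{wv:v\in A^J\}$, with $w\in A^m$. Independently for each cell, draw independent uniform centers $\zeta_1,\zeta_2,\ldots\in A^J$ and set
\[
h(wv)=\beta+(1-\beta)\sum_{j\ge1}2^{-j}\ell_{\zeta_j}(v).
\]
Every cell then has probability exactly $q^{-m}$. Call $z\notin R$ \emph{light} if $h(z)\le2\beta$. If $z\notin R$ is not light, let $f_z\equiv1$. If it is light, let
\[
f_z(x,y)=1+\eta u_z\bigl(g(x)+g(y)\bigr)+\eta^2g(x)g(y),
\]
where the $u_z$ are independent of each other and of the centers. Under $\Pi_0$ they are uniform on $\{\pm1\}$. Under $\Pi_1$ they take the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. These two laws, taken from \cite{CDKS}, have the same first three moments. In all cases $|f_z-1|\le5\eta$, so $1/2\le f_z\le2$.

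We check that the resulting law is a table. It is positive. Outside $R$ we have $|hf-h|\le10\eta\beta$. For fixed $(x,w)$, the function $hf$ of $(v,y)$ is thus the sum of $h-\beta$ and a function with values in $\beta[1-10\eta,1+10\eta]$. Both are $\alpha$-non-null. Also, the average of $hf$ over $(v,y)$ is within $10\eta$ of $1$. On $R$ the same two conclusions follow from \eqref{eq:anchor}. Hence the law of $(X,Z_1,\dots,Z_m)$ is $\alpha$-non-null, and so is the conditional law of the remaining letters.

We check the types. At a light $z$, the $\ell^1$ distance between $q^{-2}f_z$ and the product of its marginals is $4\eta^2|1-u_z^2|/q^2$. At all other $z$ it is zero. So $\Pi_0$ gives type 0. By the subadditivity of the square root, \eqref{eq:moments} and \eqref{eq:J}, a word $z\notin R$ fails to be light with probability at most
\[
\beta^{-1/2}\sum_{j\ge1}2^{-j/2}q^{-\kappa J}\le1/20 .
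\]
By Markov's inequality, with probability at least $9/10$ at least half of the words outside $R$ are light. Under $\Pi_1$ we then have $\tau(X;Y|Z)\ge\frac1{16}\beta\cdot4\eta^2/q^2=\eps$.

\smallskip\noindent\emph{(c) Hidden clusters: the divergence.} Under each of $\Q_0$ and $\Q_1$, the data in the different cells and in $R$ are independent. The data in $R$ have the same law under both. Fix a cell and drop $w$ from the notation. The number $N$ of points in the cell is Poisson with mean $8nq^{-m}\le2^{-9}$, whatever the table. Given $N$, list the points $(v_t,x_t,y_t)_{t\le N}$ in random order; here each $v_t$ is a word of $A^J$. Their density under $\Q_i$, relative to the uniform law, is
\[
F_i=\E_{\Pi_i}\prod_{t\le N}h(v_t)f_{v_t}(x_t,y_t).
\]
For a set $I\subset\{1,\dots,N\}$ of size four, let $\one_I$ indicate that the words $v_t$, $t\in I$, are all equal, and put $\Gamma_I=\E\prod_{t\notin I}h(v_t)$.

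Given the centers, the product in $F_i$ has degree at most three in each $u_v$, unless some light word occurs at least four times. Since $h\le2\beta$ at light words, the equality of moments gives
\begin{equation}\label{eq:num}
|F_1-F_0|\le2^N(2\beta)^4\sum_I\one_I\Gamma_I .
\end{equation}

Next suppose that $\one_I=1$, and call the common word $v$. Expand $\prod_{t\notin I}h(v_t)$ using the definition of $h$. This gives a countable sum of nonnegative terms, each involving at most $N-4$ centers. For each term choose $j\le N-3$ such that $\zeta_j$ is not involved. Then $h(v)\ge2^{-N}\ell_{\zeta_j}(v)$, and $\ell_{\zeta_j}(v)$ is independent of the term. Summing over the terms and using \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:den}
F_0\ge2^{-N}\,\E\Bigl[h(v)^4\prod_{t\notin I}h(v_t)\Bigr]\ge2^{-5N}q^{(3-s)J}\,\Gamma_I .
\end{equation}

There are at most $2^N$ sets $I$. By \eqref{eq:num}, \eqref{eq:den} and the Cauchy--Schwarz inequality,
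\[
\frac{(F_1-F_0)^2}{F_0}\le2^{8N}(2\beta)^8q^{-(3-s)J}\sum_I\one_I\Gamma_I .
\]
Under the uniform law, $\one_I$ and $\Gamma_I$ are independent, with means $q^{-3J}$ and $1$. Moreover $\E\,2^{9N}\le e$. So each cell has $\chi^2\le e(2\beta)^8q^{-(6-s)J}$. There are at most $q^m$ cells, and Lemma~\ref{lem:reduction} yields
\[
L/9\le e\,q^m(2\beta)^8q^{-(6-s)(d-m)}\le C\eps^8n^{7-s}K^{-(6-s)}.
\]
This is \eqref{eq:lower}.

\smallskip\noindent\emph{(d) Fixed $\eps$.} The upper bound in \eqref{eq:rate} follows from (i) and $\sqrt{KL}\le L+K^\gamma L^{1-\gamma}$. If $\eps\ge(L/K)^\omega$, the lower bound follows from (i) and \eqref{eq:lower}. Otherwise $K\le\eps^{-1/\omega}L$, and it follows from (i) alone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pml}]
Let $i=k+1$. For $l\in\{k-1,k\}$ consider the field
\[
\P_l(x)=q^{-p}\bigl(1+\eta g(x_{i-l})g(x_i)\bigr)\bigl(1+\eta g(x_i)g(x_{i+k})\bigr).
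\]
It is positive, and it is $\alpha$-non-null by \eqref{eq:eta}. Its graph has the two edges $\{i-l,i\}$ and $\{i,i+k\}$. Lemma~\ref{lem:basic}(ii), with $X_i\in\{0,1\}$, shows that its strengths are at least $2\eta/q^2$. So $\P_l\in\M_\alpha(p,k,\eps)$, with $(l_i,r_i)=(l,k)$.

Under either field, each configuration on $\Delta^i_{k-1,k}$ has probability at most $2q^{1-2k}$. With probability at least $1-n^2q^{1-2k}$, the $n$ observed configurations on this set are therefore distinct. The maximal conditional likelihoods of $(k-1,k)$ and $(k,k)$ then both equal one, so the penalty and the tie-breaking order exclude one of these pairs, always the same one. Choose the field whose true pair is the excluded one.
\end{proof}

\section*{Discussion}

For any fixed small strength of dependence, we have determined up to constant factors the sample size needed to recover all basic neighborhoods. This answers the question of \cite{BGSL} in the minimax sense. The answer grows like $q^{12k/7}$ for general fields and like $q^{6k/7}$ for positive ones. It grows like $q^{\gamma k}$, with $3/4<\gamma<6/7$, when the transition probabilities are at least $\alpha>0$. Our estimators differ from that of \cite{BGSL}, and Proposition~\ref{prop:pml} shows that a change of penalty would not have been enough.

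Two questions remain open. When $\eps$ tends to zero with $(L/K)^{3/8}<\eps<(L/K)^\omega$, our upper and lower bounds need not match. Also, one may ask that the conditional probabilities of a site given \emph{all} the other sites be at least $\alpha$. This implies our non-nullness condition, so Theorem~\ref{thm:upper} applies, but we do not know whether $\gamma$ is optimal on that smaller class. Finally, we have not optimized the constants or tested the method on genotype data. The thresholds would need calibration before practical use.

\end{document}
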